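\documentclass[times,sort&compress,3p]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\E}{\operatorname{E}}
\newcommand{\Ck}{\mathcal{C}_\kappa}
\newcommand{\Dk}{\Delta_\kappa}

\begin{document}
\begin{frontmatter}

\title{An elementary proof of the zonal series for the distribution of\\
the largest eigenvalue of a singular elliptical Wishart matrix}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This note gives a short proof of the formula of Shinozaki, Shimizu and Hashiguchi for the distribution of the largest eigenvalue of a singular elliptical Wishart matrix. As in their theorem, the mean is zero, the scale matrix is positive definite, and the generator is the sum of its Maclaurin series. We integrate the density of the data matrix over a ball of the operator norm. A row-by-row substitution due to Hua preserves the minors from which zonal polynomials are built, and it reduces every coefficient to moments of scalar beta distributions. No Wishart density, eigenvalue Jacobian, or matrix gamma, beta or Selberg integral is needed. The same substitution gives the Kummer form of the series for the matrix-variate $t$ and Kotz type I models.
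\end{abstract}

\end{frontmatter}

\section{Introduction}

For a normal population, the distribution function of the largest eigenvalue of a nonsingular Wishart matrix is given by a confluent hypergeometric function of a matrix argument. Constantine~\cite{C1963} integrated the Wishart density over a matrix interval by means of his beta integral for zonal polynomials; see also Section~9.7 of Muirhead~\cite{M1982}. Sugiyama~\cite{S1967} started from the joint density of the eigenvalues and used an eigenvalue version of the same integral. Caro-Lopera et al.~\cite{C2016} and Shinozaki et al.~\cite{S2018} carried the formula over to elliptical populations.

The singular case was settled by Shimizu and Hashiguchi~\cite{SH2021} for normal populations and by Shinozaki, Shimizu and Hashiguchi~\cite[Theorem~5]{SSH2021} for elliptical ones. The latter proof has four ingredients: the singular density of D\'iaz-Garc\'ia and Guti\'errez-J\'aimez~\cite{G2006}, the spectral Jacobian of Uhlig~\cite{U1994}, an integral over the Stiefel manifold, and Sugiyama's integral of Selberg type. One can shorten it by passing from $XX^\top$ to the nonsingular matrix $X^\top X$, where $X$ is the data matrix, and then following Constantine. That route still needs the Jacobian for $X\mapsto X^\top X$ and the matrix beta integral, which is in turn derived from the matrix gamma integral. Singular Jacobians and matrix Laplace transforms are also the tools of Wang and Townsend~\cite{WT2026} in their recent work on a related extreme eigenvalue problem.

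In this note, we prove the theorem of \cite{SSH2021} directly from the density of $X$, for every positive definite scale matrix and every generator that is the sum of its Maclaurin series. The main observation is that a substitution which makes the rows of a uniformly distributed contraction $Z$ independent does not change the leading principal minors of $ZZ^\top$. The only integral to be evaluated is then a moment of a scalar beta distribution. About zonal polynomials we assume only their definition as averages of products of minors, their normalization, and the rule for deleting zero eigenvalues. The integral formulas for them are proved as they are needed.

The individual devices are classical. Hua~\cite[Chapter~II]{H1963} used the substitution to integrate powers of $|I-ZZ^*|$ over matrix balls, and Neretin~\cite{N2002} separated variables in a similar way for other products of minors. Reading minors as products of squared distances goes back to Bartlett~\cite{B1933}, and Kshirsagar~\cite{K1961} found the corresponding independent beta variables for a nonsingular beta matrix. Theorem~\ref{thm:inv} below is a form of the mean value property of James~\cite{J1961}, and its proof by triangular matrices is the standard one for spherical functions; compare Faraut and Kor\'anyi~\cite[Chapter~XI]{FK1994} and Takemura~\cite[Chapter~3]{T1984}. Our contribution is to combine these devices into a proof that never uses the density of a Wishart matrix, of a beta matrix, or of their eigenvalues.

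Section~\ref{sec:zonal} fixes the notation and proves the mean value property. Section~\ref{sec:exact} contains the substitution and the proof of the main theorem. Section~\ref{sec:models} treats the matrix-variate $t$ and Kotz type I models.

\section{Zonal polynomials and the function ${}_1P_1^{(m,n)}$}\label{sec:zonal}

Let $\Sigma>0$ be an $m\times m$ matrix, and let $X$ be a real $m\times n$ random matrix with density
\begin{align}
|\Sigma|^{-n/2}\,h(\tr\Sigma^{-1}XX^\top). \label{eq:density}
\end{align}
The law of $W=XX^\top$ is the elliptical Wishart distribution $\mathcal{EW}_m(n,\Sigma,h)$, which is singular when $n<m$. We denote the largest eigenvalue of $W$ by $\ell_1$. The hypothesis on the generator $h$, taken from \cite{SSH2021}, is the expansion
\begin{align}
h(y)=\sum_{k=0}^\infty\frac{h^{(k)}(0)}{k!}\,y^k\qquad\text{for all } y\ge0. \label{eq:h}
\end{align}
Such a power series automatically converges absolutely and uniformly on bounded intervals.

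Let $P_m^k$ be the set of partitions $\kappa=(\kappa_1\ge\dots\ge\kappa_m\ge0)$ of $k$, and put $\kappa_{m+1}=0$. With $(a)_r=a(a+1)\cdots(a+r-1)$ and $(a)_0=1$, we write
\begin{align*}
(a)_\kappa=\prod_{i=1}^m\Bigl(a-\frac{i-1}{2}\Bigr)_{\kappa_i},\qquad
\Gamma_m(a)=\pi^{m(m-1)/4}\prod_{i=1}^m\Gamma\Bigl(a-\frac{i-1}{2}\Bigr),\qquad
c=\frac{m+n+1}{2}.
\end{align*}
The leading $i\times i$ block of a matrix $S$ is denoted by $S_{[i]}$, and $0^0=1$. For a symmetric $m\times m$ matrix $S$, the zonal polynomial is
\begin{align}
\Ck(S)=\Ck(I_m)\int_{O(m)}\Dk(HSH^\top)\,(dH),\qquad\text{where}\quad
\Dk(S)=\prod_{i=1}^m|S_{[i]}|^{\kappa_i-\kappa_{i+1}}. \label{eq:zonal}
\end{align}
Here $(dH)$ is the Haar probability measure, and the positive constants $\Ck(I_m)$ are such that
\begin{align}
(\tr S)^k=\sum_{\kappa\in P_m^k}\Ck(S). \label{eq:trace}
\end{align}
See Richards~\cite[Section~35.4]{R2010}; the values of these constants will not be needed. The polynomial $\Ck(S)$ is homogeneous of degree $k$ and depends only on the eigenvalues of $S$. For $A>0$, the symbol $\Ck(AS)$ means $\Ck(A^{1/2}SA^{1/2})$. Zero eigenvalues are deleted by the usual rule \cite[Section~7.2]{M1982}: for a symmetric $n\times n$ matrix $Y$ with $n\le m$,
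\begin{align}
\Ck\begin{pmatrix}Y&0\\0&0\end{pmatrix}=
\begin{cases}\Ck(Y),&\kappa\in P_n^k,\\ 0,&\kappa\in P_m^k\setminus P_n^k.\end{cases} \label{eq:zero}
\end{align}

If $T$ is lower triangular, then $(TST^\top)_{[i]}=T_{[i]}S_{[i]}T_{[i]}^\top$, and therefore
\begin{align}
\Dk(TST^\top)=\Dk(TT^\top)\,\Dk(S). \label{eq:tri}
\end{align}
This identity yields the mean value property at once.

\begin{theorem}\label{thm:inv}
Let $S$ be a bounded random symmetric $m\times m$ matrix such that $HSH^\top$ has the same law as $S$ for every $H\in O(m)$. Then, for $A>0$ and $\kappa\in P_m^k$,
\begin{align*}
\E\Ck(AS)=\Ck(A)\E\Dk(S)=\frac{\Ck(A)}{\Ck(I_m)}\E\Ck(S).
\end{align*}
\end{theorem}

\begin{proof}
Fix $H\in O(m)$. The Gram--Schmidt process gives $HA^{1/2}=TK$ with $T$ lower triangular and $K\in O(m)$, so that $TT^\top=HAH^\top$. Since $KSK^\top$ has the law of $S$, \eqref{eq:tri} gives
\begin{align*}
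\E\Dk(HA^{1/2}SA^{1/2}H^\top)=\E\Dk(TST^\top)=\Dk(HAH^\top)\E\Dk(S).
\end{align*}
Integrating over $H$ and using \eqref{eq:zonal} proves the first equality. Its special case $A=I_m$ gives the second.
\end{proof}

The results are stated in terms of the series
\begin{align}
{}_1P_1(h^{(k)}(y):a;c;S)&=\sum_{k=0}^\infty\frac{h^{(k)}(y)}{k!}\sum_{\kappa\in P_m^k}\frac{(a)_\kappa}{(c)_\kappa}\,\Ck(S), \label{eq:P}\\
{}_1P_1^{(m,n)}(h^{(k)}(0):a;c;A,Y)&=\sum_{k=0}^\infty\frac{h^{(k)}(0)}{k!}\sum_{\kappa\in P_n^k}\frac{(a)_\kappa}{(c)_\kappa}\,\frac{\Ck(A)\,\Ck(Y)}{\Ck(I_m)}, \label{eq:Pmn}
\end{align}
where $A>0$ is $m\times m$, $Y>0$ is $n\times n$, and $n\le m$ in \eqref{eq:Pmn}. The first is due to D\'iaz-Garc\'ia and Caro-Lopera~\cite{G2008}. The second is introduced in \cite{SSH2021} as the mean of ${}_1P_1(h^{(k)}(0):a;c;AH_1YH_1^\top)$ over a uniformly distributed $m\times n$ matrix $H_1$ with orthonormal columns.

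For $a=m/2$, the only value at which we use \eqref{eq:Pmn}, the two descriptions agree under \eqref{eq:h}. Indeed, $0<(m/2)_\kappa\le(c)_\kappa$, and $\Ck\ge0$ on positive semidefinite matrices by \eqref{eq:zonal}. Hence, by \eqref{eq:trace}, the $k$th term to be averaged is bounded in absolute value by $|h^{(k)}(0)|(\tr A\,\tr Y)^k/k!$. We may therefore average term by term, and Theorem~\ref{thm:inv} with $S=H_1YH_1^\top$, together with \eqref{eq:zero}, gives \eqref{eq:Pmn}.

\section{Exact distribution of the largest eigenvalue}\label{sec:exact}

The event $\ell_1<x$ says that $X/\sqrt{x}$ belongs to the unit ball of the operator norm,
\begin{align*}
\mathcal{B}_{m,n}=\{Z\in\mathbb{R}^{m\times n}\mid Z^\top Z<I_n\}=\{Z\in\mathbb{R}^{m\times n}\mid ZZ^\top<I_m\}.
\end{align*}
We integrate over this ball with the help of one scalar formula. If $Q$ is an orthogonal projection of rank $d$ in $\mathbb{R}^n$, $b>0$, and $r\ge0$ is an integer, then
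\begin{align}
\int_{\|u\|<1}\|Qu\|^{2r}(1-\|u\|^2)^{b-1}\,du=\frac{\pi^{n/2}\,\Gamma(b)}{\Gamma(b+n/2)}\cdot\frac{(d/2)_r}{(b+n/2)_r}. \label{eq:beta}
\end{align}
To see this, rotate $Q$ into a coordinate projection. The first factor on the right is the total mass of the weight $(1-\|u\|^2)^{b-1}$. Under the normalized weight, the squared coordinates of $u$ and $1-\|u\|^2$ have the Dirichlet distribution with parameters $(1/2,\dots,1/2,b)$. Thus $\|Qu\|^2$ has the $\mathrm{Beta}(d/2,\,b+(n-d)/2)$ distribution, or is zero if $d=0$, and the second factor is its $r$th moment.

\begin{theorem}\label{thm:ball}
Let $m,n\ge1$, let $v_{m,n}$ be the volume of $\mathcal{B}_{m,n}$, and let $Z$ be uniformly distributed on $\mathcal{B}_{m,n}$. Then, for $\kappa\in P_m^k$,
\begin{align*}
v_{m,n}=\frac{\pi^{mn/2}\,\Gamma_m((m+1)/2)}{\Gamma_m(c)},\qquad
\E\Dk(ZZ^\top)=\frac{(n/2)_\kappa}{(c)_\kappa}.
\end{align*}
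\end{theorem}

\begin{proof}
Let $z_1^\top,\dots,z_m^\top$ be the rows of $Z$, and put $R_i=I_n-\sum_{j\le i}z_jz_j^\top$. Since $I_n=R_0\ge R_1\ge\dots\ge R_m=I_n-Z^\top Z$, the ball is the set on which every $R_i$ is positive definite. For $i=1,\dots,m$ in turn, substitute
\begin{align}
z_i=R_{i-1}^{1/2}u_i,\qquad\text{so that}\quad R_i=R_{i-1}^{1/2}(I_n-u_iu_i^\top)R_{i-1}^{1/2},\qquad |R_i|=\prod_{j\le i}(1-\|u_j\|^2). \label{eq:hua}
\end{align}
Given $R_{i-1}>0$, we have $R_i>0$ exactly when $\|u_i\|<1$. So \eqref{eq:hua} is a diffeomorphism from the product of $m$ Euclidean unit balls onto $\mathcal{B}_{m,n}$. Because $R_{i-1}$ depends only on $u_1,\dots,u_{i-1}$, the Jacobian matrix is block triangular with diagonal blocks $R_{i-1}^{1/2}$. Hence
\begin{align}
dZ=\prod_{i=1}^m(1-\|u_i\|^2)^{(m-i)/2}\,du_i. \label{eq:jac}
\end{align}

Let $Q_i$ be the orthogonal projection onto $\{z_1,\dots,z_{i-1}\}^\perp$. The Gram determinant $|(ZZ^\top)_{[i]}|$ is the squared volume of the parallelepiped spanned by $z_1,\dots,z_i$, so it equals $\prod_{j\le i}\|Q_jz_j\|^2$. Now $R_{i-1}$ is the identity on the range of $Q_i$, and so is its symmetric square root. Thus $Q_iR_{i-1}^{1/2}=Q_i$, which gives $Q_iz_i=Q_iu_i$ and
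\begin{align}
\Dk(ZZ^\top)=\prod_{i=1}^m\|Q_iu_i\|^{2\kappa_i}. \label{eq:key}
\end{align}

The projection $Q_i$ depends only on $u_1,\dots,u_{i-1}$, and almost everywhere its rank is $d_i=\max(n-i+1,0)$. We integrate \eqref{eq:key} against \eqref{eq:jac} in the order $u_m,\dots,u_1$. Each step is \eqref{eq:beta} with $b=b_i=(m+1)/2-(i-1)/2$, and its value does not depend on the remaining variables. Therefore
\begin{align*}
\int_{\mathcal{B}_{m,n}}\Dk(ZZ^\top)\,dZ
=\prod_{i=1}^m\frac{\pi^{n/2}\,\Gamma(b_i)}{\Gamma(b_i+n/2)}\cdot\frac{(d_i/2)_{\kappa_i}}{(b_i+n/2)_{\kappa_i}}
=\frac{\pi^{mn/2}\,\Gamma_m((m+1)/2)}{\Gamma_m(c)}\cdot\frac{(n/2)_\kappa}{(c)_\kappa}.
\end{align*}
Here we used $b_i+n/2=c-(i-1)/2$ and $\prod_i(d_i/2)_{\kappa_i}=(n/2)_\kappa$; both sides of the latter vanish if $\kappa$ has more than $n$ nonzero parts. The case $k=0$ gives the volume, and division by it gives the mean.
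\end{proof}

We can now prove the main theorem.

\begin{theorem}[{Shinozaki, Shimizu and Hashiguchi~\cite[Theorem~5]{SSH2021}}]\label{thm:main}
Suppose that $W\sim\mathcal{EW}_m(n,\Sigma,h)$ with $n<m$ and $\Sigma>0$, and that $h$ satisfies \eqref{eq:h}. For every $x>0$,
\begin{align*}
\Pr(\ell_1<x)=\frac{\pi^{mn/2}\,\Gamma_n((n+1)/2)}{\Gamma_n((m+n+1)/2)}\,|x\Sigma^{-1}|^{n/2}\,
{}_1P_1^{(m,n)}\Bigl(h^{(k)}(0):\frac m2;\frac{m+n+1}{2};\Sigma^{-1},xI_n\Bigr).
\end{align*}
\end{theorem}

\begin{proof}
Put $A=x\Sigma^{-1}$, and let $Z$ be uniform on $\mathcal{B}_{m,n}$. Rescaling \eqref{eq:density} by $\sqrt{x}$, and then using \eqref{eq:h} and \eqref{eq:trace}, we get
\begin{align}
\Pr(\ell_1<x)=v_{m,n}|A|^{n/2}\E h(\tr AZZ^\top)
=v_{m,n}|A|^{n/2}\sum_{k=0}^\infty\frac{h^{(k)}(0)}{k!}\sum_{\kappa\in P_m^k}\E\Ck(AZZ^\top). \label{eq:expand}
\end{align}
Termwise integration is allowed because $0\le\tr AZZ^\top\le\tr A$.

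The ball is invariant under left and right multiplication by orthogonal matrices, so Theorem~\ref{thm:inv} applies to both $ZZ^\top$ and $Z^\top Z$. These two matrices have the same nonzero eigenvalues. By \eqref{eq:zero}, only $\kappa\in P_n^k$ contributes to \eqref{eq:expand}, and for such $\kappa$,
\begin{align*}
\E\Ck(AZZ^\top)=\frac{\Ck(A)}{\Ck(I_m)}\E\Ck(Z^\top Z)=\frac{\Ck(A)\,\Ck(I_n)}{\Ck(I_m)}\E\Dk(Z^\top Z).
\end{align*}
Since $Z^\top$ is uniform on $\mathcal{B}_{n,m}$, Theorem~\ref{thm:ball} gives
\begin{align*}
\E\Dk(Z^\top Z)=\frac{(m/2)_\kappa}{(c)_\kappa},\qquad
v_{m,n}=v_{n,m}=\frac{\pi^{mn/2}\,\Gamma_n((n+1)/2)}{\Gamma_n(c)}.
\end{align*}
Finally, $\Ck(A)\Ck(I_n)=\Ck(\Sigma^{-1})\Ck(xI_n)$ by homogeneity, so \eqref{eq:expand} is the stated formula.
\end{proof}

The forms with one matrix argument, given in Corollaries~7 and~8 of \cite{SSH2021}, come from the same calculation. It does not distinguish singular from nonsingular matrices, and it does not need the Kummer relation of \cite{G2008}.

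\begin{corollary}\label{cor:one}
Suppose that $W\sim\mathcal{EW}_m(n,\Sigma,h)$ with $m,n\ge1$ and $\Sigma>0$. Let $x>0$, $A=x\Sigma^{-1}$ and $\tau=\tr A$.
\begin{enumerate}
\item[(i)] If $h$ satisfies \eqref{eq:h}, then
\begin{align*}
\Pr(\ell_1<x)=v_{m,n}|A|^{n/2}\,{}_1P_1\Bigl(h^{(k)}(0):\frac n2;c;A\Bigr).
\end{align*}
\item[(ii)] Assume that $h(\tau-y)=\sum_{k\ge0}h^{(k)}(\tau)(-y)^k/k!$ for $0\le y<\tau$, and that on this interval the series either converges uniformly or has nonnegative terms. This holds in particular under \eqref{eq:h}. Then
\begin{align}
\Pr(\ell_1<x)=v_{m,n}|A|^{n/2}\,{}_1P_1\Bigl(h^{(k)}(\tau):\frac{m+1}{2};c;-A\Bigr). \label{eq:kummer}
\end{align}
\end{enumerate}
\end{corollary}

\begin{proof}
(i) Equation \eqref{eq:expand} holds for all $m$ and $n$, and Theorems~\ref{thm:inv} and~\ref{thm:ball} give $\E\Ck(AZZ^\top)=\Ck(A)(n/2)_\kappa/(c)_\kappa$.

(ii) Put $S=I_m-ZZ^\top$, so that $0\le\tr AS<\tau$ almost surely. The first equality in \eqref{eq:expand} holds for any generator. By uniform or monotone convergence, \eqref{eq:trace} and Theorem~\ref{thm:inv},
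\begin{align*}
\E h(\tr AZZ^\top)=\E h(\tau-\tr AS)=\sum_{k=0}^\infty\frac{h^{(k)}(\tau)}{k!}\sum_{\kappa\in P_m^k}\Ck(-A)\E\Dk(S).
\end{align*}
If $Z_i$ consists of the first $i$ rows of $Z$, then $|S_{[i]}|=|I_i-Z_iZ_i^\top|=|I_n-Z_i^\top Z_i|=|R_i|$. Thus $\Dk(S)=\prod_i(1-\|u_i\|^2)^{\kappa_i}$ by \eqref{eq:hua}. By \eqref{eq:jac}, the variables $1-\|u_i\|^2$ are independent with distributions $\mathrm{Beta}(b_i,n/2)$, where $b_i=(m-i+2)/2$. Hence $\E\Dk(S)=((m+1)/2)_\kappa/(c)_\kappa$.
\end{proof}

\section{Matrix-variate $t$ and Kotz-type models}\label{sec:models}

The numerical work in \cite{SSH2021} evaluates \eqref{eq:kummer} for members of the matrix-variate $t$ and Kotz type I families. Their generators are, respectively,
\begin{align}
h(y)&\propto(\rho+y)^{-p},\qquad p=(mn+\rho)/2,\quad \rho>0, \label{eq:t}\\
h(y)&\propto y^{q-1}e^{-\theta y},\qquad \theta>0,\quad 2q+mn>2. \label{eq:kotz}
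\end{align}
The generator \eqref{eq:t} does not satisfy \eqref{eq:h}, because its Maclaurin series has radius of convergence $\rho$. The generator \eqref{eq:kotz} satisfies \eqref{eq:h} only when $q$ is a positive integer. Corollary~\ref{cor:one}(ii) nevertheless covers both families.

\begin{corollary}
For the generators \eqref{eq:t} and \eqref{eq:kotz}, with the parameter ranges shown there, formula \eqref{eq:kummer} holds for all $m,n\ge1$, $\Sigma>0$ and $x>0$.
\end{corollary}

\begin{proof}
For \eqref{eq:t}, $h(\tau-y)$ is a positive multiple of $(1-y/(\rho+\tau))^{-p}$, whose binomial series converges on $0\le y<\tau$ and has nonnegative terms. For \eqref{eq:kotz}, $h(\tau-y)$ is a positive multiple of $(1-y/\tau)^{q-1}e^{\theta y}$, which is the sum of its power series on $0\le y<\tau$. If $q\le1$, the terms of this series are nonnegative. If $q>1$, the series of both factors converge absolutely at $y=\tau$, so their Cauchy product converges uniformly on $[0,\tau]$.
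\end{proof}

In particular, the condition $\rho\ge mn$ imposed on the $t$ model in \cite[Section~4]{SSH2021} is not needed. As a check, take $m=n=\rho=1$ and $\Sigma=1$, so that $X$ is a standard Cauchy variable. Then \eqref{eq:kummer} reads
\begin{align*}
\Pr(X^2<x)=\frac{2}{\pi}\,\frac{\sqrt{x}}{1+x}\sum_{k=0}^\infty\frac{k!}{(3/2)_k}\Bigl(\frac{x}{1+x}\Bigr)^k,
\end{align*}
which is Euler's series for $(2/\pi)\arctan\sqrt{x}$.

\end{document}
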